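# EXACT MINIMAX REGRET AND THE INEFFICIENCY OF MAXIMUM LIKELIHOOD IN EMPIRICAL BAYES ESTIMATION OF A BOUNDED LOCATION PARAMETER UNDER GAMMA, LAPLACE AND RELATED ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayes estimation of a location parameter under squared loss is studied for arbitrary priors on a known bounded interval. The error density is known, satisfies regularity conditions, and is smooth apart from one singularity of the type $x_+^{\alpha-1}$, $\alpha\ge1$. This covers gamma densities of shape $\alpha\ge1$ and the Laplace density ($\alpha=2$). We find the exact asymptotics of the minimax regret. In shrinking weak neighborhoods of a prior $G$ it is $(c_\alpha\mathcal D(G)+o(1))\,n^{-2\alpha/(2\alpha+1)}$. Here $\mathcal D(G)$ is an explicit integral, and $c_\alpha$ is a constant that is defined by a Gaussian problem but not found in closed form. One estimator attains this bound at every $G$. The Kiefer–Wolfowitz maximum likelihood rule, fitted over the same class of priors, attains the rate, but its maximal regret exceeds the bound by at least a fixed factor that depends only on $\alpha$. In particular, it is not asymptotically minimax.

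*Key words and phrases:* Empirical Bayes estimation, regret, exact constant, local asymptotic minimaxity, adaptive estimation, nonparametric maximum likelihood.

## 1. Introduction

Let $\Theta_1,\Theta_2,\ldots$ be independent with an unknown distribution $G$, and let $X_i-\Theta_i$ be independent errors with a known density $q$. In the empirical Bayes (EB) problem of Robbins (1956), the sample $X_1,\ldots,X_n$ is used to choose a rule for estimating $\Theta_{n+1}$ from $y=X_{n+1}$. Put

$$p_G(y)=\int q(y-\theta)\,G(d\theta),\qquad \Phi_G(y)=\int(y-\theta)q(y-\theta)\,G(d\theta),\qquad m_G=\Phi_G/p_G. \tag{1.1}$$

The Bayes rule for squared loss is $\beta_G(y)=y-m_G(y)$. The prior risk of an EB estimator $\hat\beta$ exceeds the Bayes risk by the *regret*

$$R_n(\hat\beta,G)=\boldsymbol E\int(\hat\beta(y)-\beta_G(y))^2p_G(y)\,dy. \tag{1.2}$$

We assume only that $G$ belongs to the set $\mathcal G$ of all distributions on a known interval $[a,b]$, $a<b$. This set carries the topology of weak convergence.

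For normal and Poisson observations, the minimax regret over such classes is $n^{-1}$ up to logarithmic factors. The rule based on the nonparametric maximum likelihood estimator (NPMLE) of Kiefer and Wolfowitz (1956) is then optimal or nearly optimal in order (Jiang and Zhang (2009), Polyanskiy and Wu (2021), Jana *et al.* (2022), Chen and Wu (2026)).

Less is known when $q$ has finite smoothness. Singh and Prasad (1989) bounded the regret for exponential errors. Pensky (1997) and Benhaddou and Pensky (2013) studied the risk at a fixed $y$. Torres (2026) represented posterior expectations through $p_G$ for general errors, Vashistha *et al.* (2026) bounded the regret through deconvolution, and Xiong *et al.* (2026) studied the NPMLE as an estimator of $G$ under Laplace errors.

Our starting point is Pensky (2002), whose examples are the gamma and Laplace densities. For piecewise smooth $p_G$ and $\Phi_G$, she built a wavelet estimator whose regret bound is unaffected by finitely many jumps. That bound is slower than $n^{-1/2}$ however smooth the pieces are, and she suggested that better use of the structure of $q$ might improve it. This raises three questions. What is the smallest possible regret? Which features of the prior determine it? Which estimators attain it?

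We answer the first two for priors in $\mathcal G$ and densities satisfying conditions A1–A3 below. Such a density has a single singularity $\kappa x_+^{\alpha-1}/\Gamma(\alpha)$, with $\alpha\ge1$. Let $g$ be the density of the absolutely continuous part of $G$, and set

$$\mathcal D(G)=\int_{\{p_G>0\}}(y-\beta_G(y))^2\left(\frac{\kappa^2g^2(y)}{p_G(y)}\right)^{1/(2\alpha+1)}dy,\qquad \rho_n=n^{-2\alpha/(2\alpha+1)}. \tag{1.3}$$

We show that the local minimax regret at every $G\in\mathcal G$ is $(c_\alpha\mathcal D(G)+o(1))\rho_n$, with $c_\alpha$ defined in Lemma 1. As for the third question, we construct one estimator that attains this bound at all $G$, and we prove that the NPMLE fails to attain it at every $G$ with $\mathcal D(G)>0$.

Exact minimax constants for quadratic loss are classical for ellipsoids (Pinsker (1980)) and Besov bodies (Donoho and Johnstone (1998)), where the problem separates in an orthonormal basis. Here the essential constraint is the positivity of $G$, and no such basis is available. For $\alpha=1$ the underlying Gaussian problem is isotonic regression, whose risk has a well-known order (see Zhang (2002)). We know of no earlier proof that its normalized minimax risk converges.

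The construction borrows exponential weighting (Catoni (2004)), the splitting of a Gaussian observation (Nemirovski (2000)) and Gaussian approximation of counts (Nussbaum (1996), Brown *et al.* (2004)). We do not need asymptotic equivalence of experiments: exponential weighting allows a much weaker approximation, in mean square, to preserve the exact constant.

## 2. Construction of the empirical Bayes estimator

Write $\tilde f(\omega)=\int e^{-i\omega x}f(x)dx$, $\|\cdot\|$ for the $L^2$ norm, $P_n$ for the empirical distribution and $P_G$ for the law with density $p_G$. Let $[x]_u^v$ be the point of $[u,v]$ nearest to $x$. Put $\gamma=2/(2\alpha+1)$ and $\Lambda=[a-1,b+1]$. The following conditions are assumed throughout.

**A1.** $q(x)=\ell_0(x)+x_+^{\alpha-1}\ell(x)$, where $\alpha\ge1$, $\ell_0,\ell\in C^\infty(\mathbb R)$ and $\kappa=\Gamma(\alpha)\ell(0)\neq0$.

**A2.** Either $q$ is bounded away from zero on bounded sets (the *two-sided case*), or $\ell_0=0$ and $\ell>0$ on $[0,\infty)$ (the *one-sided case*).

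**A3.** $\int|x|q(x)dx<\infty$, $\tilde q$ has no real zeros, and $|q^{(j)}(x)|\le C_jq(x)$ for $|x|\ge1$ and all $j$.

For $\alpha=1$, $x_+^0$ is the unit step, with its value at zero chosen to make $q$ upper semicontinuous.

*A Gaussian problem.* For a measure $\mu$ let $I^\alpha\mu(t)=\Gamma(\alpha)^{-1}\int(t-s)_+^{\alpha-1}\mu(ds)$. Suppose that, on an interval of length $l$, one observes

$$Y=I^\alpha\mu+\sigma\dot W, \tag{2.1}$$

where $\dot W$ is white noise and $\mu$ is a nonnegative measure on that interval with mass at most $M$. Let $r(l,M,\sigma^2)$ be the minimax risk for estimating $I^\alpha\mu$ under squared $L^2$ loss, and put $r(T)=r(T,T,1)$. A change of scale gives

$$r(l,M,\sigma^2)=\sigma^2\,r(l^{1-\gamma}M^\gamma\sigma^{-\gamma}). \tag{2.2}$$

In particular, $r(T)$ is nondecreasing.

*The easy components.* Lemma 3 in the Appendix provides a function $k$ such that, for $G\in\mathcal G$ and $y\in\Lambda$,

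$$\Phi_G(y)=\int k(y-x)p_G(x)dx,\qquad \int k^2(y-x)p_G(x)dx\le Cp_G(y). \tag{2.3}$$

In the two-sided case, $\tilde k$ is the multiplier $i\tilde q'/\tilde q$ of Pensky (2002). We set $\hat\Phi(y)=\int k(y-x)P_n(dx)$. For $y\notin\Lambda$, the same lemma gives $p_G(y)\asymp q(y-a)$ and functions $k_{0,y},k_{1,y}$ with

$$\int\theta^iq(y-\theta)G(d\theta)=\int k_{i,y}\,dP_G,\qquad \sup_x|k_{i,y}(x)|\le Cq(y-a). \tag{2.4}$$

Outside $\Lambda$ we use the rule $[\int k_{1,y}dP_n/\int k_{0,y}dP_n]_a^b$, which contributes $O(1/n)$ to the regret. It remains to estimate $p_G$ on $\Lambda$.

*Estimation on an interval.* Let $J\subset\Lambda$ be an interval, and suppose for now that $G(J)\le M$ and $p_G\le p^+$ on $J$, with $M$ and $p^+$ given. On $J$ write

$$p_G=\kappa I^\alpha(G|_J)+v_G. \tag{2.5}$$

By Lemma 4, the functions $v_G$ have an $n^{-1/2}$-net $\mathcal V$ in $L^2(J)$ with $\log|\mathcal V|=o(n\rho_n)$.

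Fix $0<\delta<1/4$ and set aside $n_1=\lfloor\delta n\rfloor$ observations. From the rest take a Poisson number with mean $n'=(1-2\delta)n$; if there are too few, return zero. Cut $J$ into equal bins $A$ of width

$$w\sim\{|J|/(nM)^2\}^{1/(2+\min(\alpha,2))}.$$

Let $\hat p_A$ be the count in $A$ divided by $n'w$, and let $\mathsf S$ be the projection onto functions constant on bins. With $\sigma^2=(1+\delta)p^+/n'$, form

$$Y=\sum_A\left(\hat p_A+\sqrt{\frac{(1+\delta)p^+-\min(\hat p_A,p^+)}{n'w}}\;Z_A\right)1_A+\sigma(1-\mathsf S)\dot W_1. \tag{2.6}$$

The standard normal variables $Z_A$ and the white noises $\dot W_1$ and $\dot W_2$ (used next) are generated independently.

Let $\hat f$ estimate $\kappa I^\alpha\mu$, $\mu(J)\le M$, from an observation in white noise of variance $(1+\delta)\sigma^2$, with maximal risk within $1/n$ of the minimax risk. Let $\pi$ be the conditional law, given $Y$, of

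$$s=\big[v+\hat f(Y-\mathsf Sv+\sqrt\delta\,\sigma\dot W_2)\big]_0^{p^+},\qquad v\text{ uniform on }\mathcal V. \tag{2.7}$$

Using the observations set aside, put $\mathcal C(s)=\|s\|^2-2n_1^{-1}\sum s(X_i)1_J(X_i)$ and

$$\hat p_J=\frac{\int s\,e^{-\lambda\mathcal C(s)}\pi(ds)}{\int e^{-\lambda\mathcal C(s)}\pi(ds)},\qquad \lambda=\frac{\delta n_1}{4p^+}. \tag{2.8}$$

*The final estimator.* A pilot estimate of $G$, computed from $\lceil n/\log n\rceil$ separate observations, selects a fine partition and the bounds $M$ and $p^+$ on each of its intervals. The estimators (2.8) are joined into one function $\hat p$. In the one-sided case, a separate estimator is used up to a point just beyond the left end of the support. On $\Lambda$ we put

$$\beta_n^*(y)=\big[y-\hat\Phi(y)/\hat p(y)\big]_a^b. \tag{2.9}$$

These choices are specified in the proof of Theorem 2. Here and for the NPMLE, a rule takes the value $a$ where its denominator vanishes. By convexity, the auxiliary randomness can be averaged out without increasing the regret.

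## 3. The risks of the EB estimators

We first treat the Gaussian problem and the estimator (2.8), and then the regret. All proofs are in the Appendix.

**LEMMA 1.** *For every $\alpha\ge1$, the limit $c_\alpha=\lim_{T\to\infty}r(T)/T$ exists, and $0<c_\alpha<\infty$.*

**LEMMA 2.** *With the supremum taken over $G\in\mathcal G$ such that $G(J)\le M$ and $p_G\le p^+$ on $J$,*

$$\limsup_{n\to\infty}\rho_n^{-1}\sup_G\boldsymbol E\int_J(\hat p_J-p_G)^2\le(1+C\delta)\,c_\alpha(p^+)^{1-\gamma/2}|\kappa M|^\gamma|J|^{1-\gamma}+C_\delta M^{4/3}|J|^{1/3}. \tag{3.1}$$

*The constants do not depend on $J$, $M$ or $p^+$.*

**THEOREM 1.** *Under A1–A3, for every $G_0\in\mathcal G$ and every neighborhood $\mathcal U$ of $G_0$ in $\mathcal G$,*

$$\liminf_{n\to\infty}\rho_n^{-1}\inf_{\hat\beta}\sup_{G\in\mathcal U}R_n(\hat\beta,G)\ge c_\alpha\mathcal D(G_0). \tag{3.2}$$

**THEOREM 2.** *Under A1–A3, there are estimators $\beta_n^*$, constructed from $q$, $a$ and $b$ alone, such that for every $G_0\in\mathcal G$ and every sequence $G_n\to G_0$ in $\mathcal G$,*

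$$\limsup_{n\to\infty}\rho_n^{-1}R_n(\beta_n^*,G_n)\le c_\alpha\mathcal D(G_0). \tag{3.3}$$

**COROLLARY 1.** *Under A1–A3, $\mathcal D^*=\sup_{\mathcal G}\mathcal D$ is finite and positive, and*

$$\inf_{\hat\beta}\sup_{G\in\mathcal G}R_n(\hat\beta,G)=(c_\alpha\mathcal D^*+o(1))\,n^{-2\alpha/(2\alpha+1)}. \tag{3.4}$$

Let $\hat G$ be any measurable maximizer of $\sum_i\log p_F(X_i)$ over $F\in\mathcal G$.

**THEOREM 3.** *Assume A1–A3.*

(i) $\sup_{G\in\mathcal G}R_n(\beta_{\hat G},G)=O(\rho_n)$.

(ii) *There is $c_\alpha'>c_\alpha$, depending only on $\alpha$, such that for every $G_0\in\mathcal G$ and every neighborhood $\mathcal U$ of $G_0$,*

$$\liminf_{n\to\infty}\rho_n^{-1}\sup_{G\in\mathcal U}R_n(\beta_{\hat G},G)\ge c_\alpha'\mathcal D(G_0). \tag{3.5}$$

*In particular, $\beta_{\hat G}$ is not asymptotically minimax over $\mathcal G$. If $q(x)\le Ce^{-c|x|}$ for some $c>0$, part* (ii) *also holds for the maximizer over all distributions on the line.*

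*Remark.* The proof of (ii) uses only two properties of $\hat G$. One is $\|p_{\hat G}-p_G\|^2=O_P(\rho_n)$, uniformly in $G\in\mathcal G$. The other is the likelihood equation (see Lindsay (1983))

$$\int\frac{q(x-\theta)}{p_{\hat G}(x)}P_n(dx)=1\qquad\text{for }\hat G\text{-almost all }\theta. \tag{3.6}$$

So (3.5) also holds for maximum likelihood on any grid, and for any fixed point of the EM algorithm, provided the fitted density converges at this rate.

## 4. Examples

*Example 1. Gamma errors.* Let $q(x)=x_+^{\alpha-1}e^{-x}/\Gamma(\alpha)$ with real $\alpha\ge1$. Conditions A1–A3 hold with $\kappa=1$, and one can take $k(x)=\alpha e^{-x}1\{x>0\}$.

For exponential errors the rate is $n^{-2/3}$. In this case $p_G'=g-p_G$ and $\Phi_G'=p_G-\Phi_G$ almost everywhere. Hence $\beta_G'=m_Gg/p_G$, and

$$\mathcal D(G)=\int\big\{(y-\beta_G(y))^4\,\beta_G'(y)^2\,p_G(y)\big\}^{1/3}dy. \tag{4.1}$$

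Every atom of $G$ beyond the left end of its support produces a jump of $\beta_G$, and these jumps may be dense in $[a,b]$. Yet (4.1) involves only the almost everywhere derivative of $\beta_G$. Thus Pensky's observation that jumps carry no cost holds for infinitely many jumps, and at the level of the exact constant.

*Example 2. Laplace errors.* For $q(x)=e^{-|x|}/2$, take $\ell_0(x)=e^x/2$ and $\ell(x)=-x^{-1}\sinh x$. Then $\alpha=2$ and $\kappa=-1$. The minimax regret is asymptotic to

$$c_2\,n^{-4/5}\sup_{G\in\mathcal G}\int(y-\beta_G)^2(g^2/p_G)^{1/5}dy.$$

In both examples, Theorem 3(ii) applies to the restricted and to the unrestricted NPMLE.

## 5. Discussion

For exponential errors and a discontinuous prior density with bounded support, the regret bound of Singh and Prasad (1989) is close to $n^{-1/4}$, and that of Pensky (2002) is close to $n^{-1/2}$. Corollary 1 gives $n^{-2/3}$ for all priors on a known interval, with a matching lower bound and the exact constant.

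Formula (1.3) expresses a form of local adaptivity. Near $y$, the data resolve the prior down to the scale $h(y)=\{p_G(y)/(n\kappa^2g^2(y))\}^{1/(2\alpha+1)}$. Each interval of this length costs $c_\alpha m_G^2(y)/n$. The estimator $\beta_n^*$ pays no more than the sum of these costs, without knowing $h$.

The NPMLE loses because of (3.6). Its residual $P_n-P_{\hat G}$ must be nearly orthogonal to certain splines whose knots lie in the support of $\hat G$. At a positive fraction of locations, however, the positivity of $G$ reveals that the noise has a large negative component along those splines. An efficient rule leaves that component in the residual. The NPMLE must either fit it or remove all mass from a place where mass is plausible.

The results have limitations. We have no closed form for $c_\alpha$, and the proof gives only a very small lower bound for $c_\alpha'-c_\alpha$. The estimator $\beta_n^*$ is not computationally practical. The lower bounds concern the maximal regret over weak neighborhoods, so they do not exclude faster rates at a fixed prior or under smoothness constraints. Unlike Pensky (2002), we treat neither unbounded priors nor the risk at a fixed $y$.

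## 6. Appendix

Fix the integer $K=\lfloor4\alpha\rfloor+1$ and write $\langle t\rangle=(1+t^2)^{1/2}$. By A1–A3, $q$ has bounded variation and $xq(x)$ is bounded and continuous. Thus $p_F(y)$ and $\Phi_F(y)$ are jointly continuous in $(y,F)$ wherever $F\{y\}=0$. Checking point masses shows that, for every distribution $F$ on the line,

$$p_F(x)\le Cp_F(y),\qquad x\le y\le x+|\Lambda|. \tag{6.1}$$

For any numbers $\hat\Phi$ and $\hat p>0$,

$$y-\hat\Phi/\hat p-\beta_G=\{m_G(\hat p-p_G)-(\hat\Phi-\Phi_G)\}/\hat p. \tag{6.2}$$

Use (6.2) when $1/2\le\hat p/p_G\le2$, and boundedness otherwise. For $y\in\Lambda$ and $\hat p\ge0$ this gives

$$\big([y-\hat\Phi/\hat p]_a^b-\beta_G\big)^2p_G\le C(\sqrt{\hat p}-\sqrt{p_G})^2+C(\hat\Phi-\Phi_G)^2/(\hat p+p_G). \tag{6.3}$$

The proofs of Lemmas 1 and 2 rest on five auxiliary statements.

**LEMMA 3.** (i) *As $|\omega|\to\infty$, $\tilde q(\omega)\sim\kappa(i\omega)^{-\alpha}$ and $\tilde q'(\omega)/\tilde q(\omega)\sim-\alpha/\omega$. For any distributions $F$ and $G$, the function $\Phi_F-\Phi_G$ and its derivative have norms at most $C\|p_F-p_G\|$.*

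(ii) *Functions satisfying* (2.3) *and* (2.4) *exist, and $p_G(y)\asymp q(y-a)$ for $y\notin\Lambda$, $G\in\mathcal G$.*

(iii) *Let $q_h(t)=q(ht)/(\kappa h^{\alpha-1})$. Let $\nu$ range over signed measures on a fixed bounded interval, with uniformly bounded total variation and vanishing moments of order less than $K$. Put $f=I^\alpha\nu$ and $f^h=q_h*\nu$. Then $f^h-f\to0$ as $h\to0$, in supremum norm and in total variation on bounded intervals, uniformly in $\nu$. Moreover, for every $s$ in the fixed interval,*

$$\begin{aligned}|f^h(t)|+|(f^h)'(t)|&\le C|t|^{\alpha-1-K},&&C\le|t|\le h^{-1/2},\\ |f^h(t)|&\le Ch^{K/2}|q_h(t-s)|,&&|t|\ge h^{-1/2}.\end{aligned} \tag{6.4}$$

*The first bound holds for $f$ whenever $|t|\ge C$.*

PROOF OF LEMMA 3. (i) Subtracting from $q$ a suitable finite combination of the functions $x_+^{\alpha-1+j}e^{-x}$, $j\ge0$, leaves a function with $K$ integrable derivatives. The same is true of $xq(x)$. This gives the asymptotics. The norm bounds follow from $\tilde\Phi_F=i(\tilde q'/\tilde q)\tilde p_F$.

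(ii) In the two-sided case, $\tilde k=i\tilde q'/\tilde q$ is square integrable, while $p_G$ is bounded above everywhere and below on $\Lambda$. This gives (2.3).

In the one-sided case, the same subtraction shows that the Laplace transform $Q$ of $q$ satisfies $Q(z)\sim\kappa z^{-\alpha}$ and $Q'(z)=O(|z|^{-\alpha-1})$ in $\operatorname{Re}z\ge0$. Hence $-Q'/Q$ is analytic and $O(1/|z|)$ in some right half-plane. By the Paley–Wiener theorem, it is the Laplace transform of a locally square integrable $k$ supported on $[0,\infty)$. Then $xq=k*q$, and (2.3) follows from (6.1).

For $y\notin\Lambda$, conditions A2 and A3 give $q(y-\theta)\asymp q(y-a)$ on $[a-\frac12,b+\frac12]$, and each derivative in $\theta$ is $O(q(y-a))$. Multiply $\theta^iq(y-\theta)$ by a smooth cutoff supported in this interval and equal to one on $[a,b]$. Dividing the Fourier transform of the product by $\tilde q(-\omega)$ defines $k_{i,y}$.

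(iii) The term $\ell_0$ contributes $O(h^{K+1-\alpha})$ on bounded intervals, because the moments of $\nu$ vanish. The rest of $q_h$ is $t_+^{\alpha-1}\ell(ht)/\kappa$. This proves the convergence. The bounds follow from Taylor's formula and two inequalities. First, $|q^{(j)}(x)|\le C|x|^{\alpha-1-j}$ for $0<|x|\le1$ and $j=K,K+1$. Second, $|q^{(K)}(x')|\le Ch^{-K/2}q(x)$ for $|x|\ge\sqrt h/2$ and $|x-x'|\le Ch$. ∎

Below, *entropy* means the logarithm of the number of brackets of $L^2$-size $t$ needed to cover a class. Let $\mathbb B^s$ be the unit ball of the Besov space $B^s_{1,\infty}[0,1]$ if $s>1$, and of the space of functions of bounded variation if $s=1$. Its entropy is at most $Ct^{-1/s}$ (Birman and Solomjak (1967); Edmunds and Triebel (1996), Section 3.3; van der Vaart and Wellner (1996), Theorem 2.7.5). For bounded $\theta$, the functions $(x-\theta)_+^{s-1}$, multiplied by smooth functions with uniformly bounded derivatives, lie in a fixed multiple of $\mathbb B^s$.

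Say that a function lies *dyadically* in $\mathbb B^s$ if its restriction to each interval $[2^{-j-1},2^{-j}]$, rescaled to $[0,1]$, lies in $\mathbb B^s$. We use the same term for dyadic intervals accumulating at either end of any interval. Such functions also have entropy at most $Ct^{-1/s}$, as one sees by using accuracy $2^{j/4}t$ on the $j$th piece. The next proof adapts decompositions used by Gao and Wellner (2009) for $k$-monotone densities.

**LEMMA 4.** (i) *The functions $v_G$ in* (2.5) *have entropy $O(t^{-1/(\alpha+1)})$.*

(ii) *Let $|J|\le|\Lambda|$, and let $F$ range over distributions on the line with $p_F\le M_0$ on $J$. The functions $\sqrt{p_F}$ on $J$ have entropy at most $C(\sqrt{M_0|J|}/t)^{1/\alpha}$.*

(iii) *Uniformly in $G\in\mathcal G$, the functions $p_G/(p_F+p_G)$, $F\in\mathcal G$, have entropy at most $Ct^{-1/\alpha}$ in $L^2(P_G)$. If $q(x)\le Ce^{-c|x|}$, then $F$ may range over all distributions on the line.*

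PROOF OF LEMMA 4. (i) The function $v_G$ is a sum of two terms. The convolution of $G$ with $q-\kappa x_+^{\alpha-1}/\Gamma(\alpha)$ lies in $C\mathbb B^{\alpha+1}$. The other term is $\kappa I^\alpha$ applied to the part of $G$ to the left of $J$. At distance $x$ from the left end of $J$, its $j$th derivative is $O(x^{-j})$. So it lies dyadically in $C\mathbb B^{\alpha+1}$.

(ii) For $l\le|\Lambda|$, the restriction of $p_F$ to $[x,x+l]$, rescaled to $[0,1]$, lies in $Cp_F(x+2l)\mathbb B^\alpha$. It suffices to check this for a point mass at $\theta$. If $|\theta-x|\le2l$, the singular term has norm $O(l^{\alpha-1})$ and vanishes for $\theta>x+l$, so A2 gives the claim. For other $\theta$, the claim follows by bounding derivatives.

Let $J_M$ be the set of $x\in J$ such that $p_F(y)\le M$ for some $y\in J$ with $y\ge x$. It is an initial segment of $J$. By (6.1), $p_F\le CM$ on $J_M$, while $p_F>M$ off $J_M$. Locate the endpoints of $J_M$ and $J_{M/4}$ on a grid of mesh $t^2|J|$. Up to the last grid point in $J_M$, the function $p_F/M$ lies dyadically in $C\mathbb B^\alpha$. Consequently, a fixed bounded Lipschitz function of $p_F/M$, restricted to $J_M$ or to $J_M\setminus J_{M/4}$, gives a class of entropy at most $Ct^{-1/\alpha}$ for normalized Lebesgue measure on $J$.

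Apply this to $\sqrt{p_F/M}$ on $J_M\setminus J_{M/4}$, with $M=4^{-j}M_0$ and accuracy $2^{j/2}t$, $j\ge0$. The combined brackets for $\sqrt{p_F}$ have size $Ct\sqrt{M_0|J|}$, and their entropies sum to at most $Ct^{-1/\alpha}$.

(iii) On $\Lambda$, use (ii) and the fact that $p_G^{3/2}/(z^2+p_G)$ is 1-Lipschitz in $z$. For $y\notin\Lambda$, the functions $\theta\mapsto q(y-\theta)/q(y-a)$ are within $t$ of polynomials of degree $D=O(t^{-1/(2\alpha)})$ on $[a,b]$. Rounding the first $D$ Chebyshev moments of $F\in\mathcal G$ to accuracy $t/D$ therefore determines $p_F/p_G$ outside $\Lambda$ within $Ct$. This costs entropy $O(D\log(1/t))$.

For unrestricted $F$, cut the complement of $\Lambda$ into unit intervals. On the $i$th, $p_G\asymp\pi_i$, where the numbers $\pi_i$ have an exponentially decreasing bound; intervals with $\pi_i=0$ can be ignored. Use the pieces $J_{\pi_i}$ and $J_M\setminus J_{M/4}$ with $M=4^j\pi_i$, $j\ge1$. On the $j$th piece, $p_G/(p_F+p_G)$ is $4^{-j}$ times a bounded Lipschitz function of $p_F/M$. As in (ii), the entropy on the unit interval is at most $Ct^{-1/\alpha}$. Use accuracy $\pi_i^{-1/4}t$ there and sum over $i$. ∎

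The next inequality is of a standard type (see Catoni (2004)).

**LEMMA 5.** *Let $\pi$ be a distribution on $L^2(J)$ and $0<\delta<1$. Suppose that either*

(a) *$f$ is observed in white noise of variance $\sigma_1^2$; or*

(b) *one has $n_1$ independent observations from a density equal to $f$ on $J$, both $f$ and $\pi$-almost all $s$ take values in $[0,p^+]$, and $\sigma_1^2=p^+/n_1$.*

*Define $\hat s$ as in* (2.8) *with $\lambda=\delta/(4\sigma_1^2)$, taking $\mathcal C(s)=\|s\|^2-2\int sY$ in case* (a). *Then, for every distribution $\pi'$,*

$$(1-\delta)\boldsymbol E\|\hat s-f\|^2\le\int\|s-f\|^2\pi'(ds)+4\delta^{-1}\sigma_1^2\,\mathrm{KL}(\pi',\pi). \tag{6.5}$$

PROOF OF LEMMA 5. Write $\mathcal C(s)-\mathcal C(f)=\|s-f\|^2-N_s$. The variable $N_s$ is centered, and

$$\log\boldsymbol Ee^{\lambda N_s}\le4\lambda^2\sigma_1^2\|s-f\|^2=\lambda\delta\|s-f\|^2.$$

In case (b) this uses $e^x\le1+x+x^2$ for $|x|\le1$. Let $\hat\pi\propto e^{-\lambda\mathcal C}\pi$. The variational formula for the Kullback–Leibler divergence and Jensen's inequality give

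$$(1-\delta)\boldsymbol E\int\|s-f\|^2d\hat\pi\le\boldsymbol E\left\{\int(\mathcal C(s)-\mathcal C(f))d\hat\pi+\lambda^{-1}\mathrm{KL}(\hat\pi,\pi)\right\}.$$

Since $\hat\pi$ minimizes the expression in braces, it may be replaced there by $\pi'$. Convexity of the loss finishes the proof. ∎

An observation with noise variance $1-\delta$ can be split into independent observations with variances $1$ and $(1-\delta)/\delta$. Compute $N$ estimators from the first and combine them by Lemma 5 using the second. If $\mathcal R(\mathcal F,\sigma^2)$ denotes the minimax risk over a class $\mathcal F$, this gives

$$(1-\delta)\,\mathcal R\Big(\bigcup_{i\le N}\mathcal F_i,\,1-\delta\Big)\le\max_i\mathcal R(\mathcal F_i,1)+4\delta^{-2}\log N. \tag{6.6}$$

**LEMMA 6.** *Divide $[0,T)$ into consecutive intervals $J_i$ of equal length $L$. In model* (2.1) *with $\sigma=1$, there is an estimator whose risk at every $\mu\ge0$ is at most $C\sum_i\{1+L^{1-\gamma}\mu(J_i)^\gamma\}$, where $C$ depends only on $\alpha$.*

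PROOF OF LEMMA 6. Map $L^2(J_i)$ isometrically onto $L^2[0,1]$. By Taylor's formula, $I^\alpha\mu$ becomes a polynomial of degree less than $K$ plus an element of $A_i\mathbb B^\alpha$, where

$$A_i=CL^{\alpha-1/2}\sum_{j\le i}\mu(J_j)(1+i-j)^{\alpha-1-K}.$$

Estimate the projection onto these polynomials linearly, with risk $K$.

For the orthogonal component use Lemma 5. For each $l\ge0$, let $\pi$ spread weight $2^{-l-1}$ uniformly over a $2^{l\gamma/2}$-net of the projection of $2^l\mathbb B^\alpha$. The logarithm of the size of this net is at most $C2^{l\gamma}$. Hence the risk on $J_i$ is at most $C(1+A_i^\gamma)$. Now sum over $i$, using subadditivity of $x^\gamma$ and $(K+1-\alpha)\gamma>1$. ∎

A *cell* of length $T$ is a finitely supported distribution $\Pi$ on nonnegative measures on $[0,T]$, all of mass $T$ and all with the same moments of order less than $K$. For two such measures, $I^\alpha(\mu-\mu')$ is square integrable on $[0,\infty)$. Let $B(\Pi)$ be the Bayes risk for estimating $I^\alpha\mu$ in $L^2[0,T]$, when (2.1) is observed with $\sigma=1$ on all of $[0,\infty)$. Until Lemma 1 is proved, put $c_\alpha=\limsup r(T)/T$.

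**LEMMA 7.** *We have $0<c_\alpha<\infty$. There is $\eta=\eta(\alpha)>0$ with the following property. For every $\varepsilon>0$ there are cells of arbitrarily large integer length $T$ such that $B(\Pi)\ge(1-\varepsilon)c_\alpha T$, and each measure in the cell gives mass at least $\eta/2$ to at least $\eta T$ of the intervals $[j,j+1)$, $0\le j<T$.*

PROOF OF LEMMA 7. Lemma 6 with $L=T$ gives $c_\alpha<\infty$. Place independent copies of a cell side by side. To bound the Bayes risk on one copy from below, reveal all the others. This shows that

$$\liminf_{S\to\infty}r(S)/S\ge B(\Pi)/T. \tag{6.7}$$

A cell consisting of two distinct absolutely continuous measures gives $c_\alpha>0$.

In the definition of $r(T)$ we may take the mass to be exactly $T$, by adding an atom at $T$. Call $\mu$ *spread* if at least $\eta T$ of the unit intervals have mass at least $\eta$. Apply Lemma 6 with $\eta^{-1/2}\le L\le2\eta^{-1/2}$ to a measure that is not spread. At most $2\eta T$ blocks meet a unit interval of mass at least $\eta$, and every other block has mass at most $3\eta L$. By Hölder's inequality, the risk is at most

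$$CT\{\eta^{1/2}+\eta^\gamma+\eta^{(1-\gamma)/2}\}.$$

Fix $\eta$ so that this is at most $c_\alpha T/2$.

Take $\delta$ small and a large integer $T$ with $r(T)\ge(1-\delta)c_\alpha T$. Put $\tau_0=T^{-2\alpha-2}$. If two measures of mass $T$ on $[0,T]$ have the same moments of order less than $K$, then

$$|I^\alpha(\mu-\mu')(t)|\le CT^{K+1}t^{\alpha-1-K},\qquad t\ge2T.$$

Choose $A=A(\alpha)$ so that this bound has norm at most $\tau_0$ on $[T^A,\infty)$. Put $\tau=\tau_0T^{-1-A\alpha}$.

Partition the spread measures into classes with two properties. Within a class, the functions $I^\alpha\mu$ differ by at most $\tau_0$ in $L^2[T,T^A]$, and the moments $\int(s/T)^j\mu(ds)$, $j<K$, differ by at most $\tau^2$. On $[T,T^A]$, these functions lie dyadically in $C_sT^{1+A\alpha}\mathbb B^s$ for every $s$. Taking $s$ large shows that $e^{o(T)}$ classes suffice.

By (2.2), $r(T,T,1-\delta)\ge(1-\delta)r(T)$. Apply (6.6) to these classes together with the class of measures that are not spread. One of them has minimax risk at least $(1-\delta)^3c_\alpha T-o(T)$ at unit noise. By the choice of $\eta$, it consists of spread measures. Estimators can be restricted to a compact convex set, so the minimax theorem gives a finitely supported prior on this class with Bayes risk within one of the minimax risk.

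Fix $\mu_0$ in the class, and replace each $\mu$ by

$$\mu'(ds)=(1-\tau)\mu(ds)+\{\tau+Q_\mu(s/T)\}ds,\qquad 0\le s\le T.$$

Here $Q_\mu$ is the polynomial of degree less than $K$ for which $Q_\mu(s/T)ds$ and $(1-\tau)(\mu_0-\mu)$ have the same moments of order less than $K$. Since $|Q_\mu|\le C\tau^2$, the new measures are nonnegative. They form a cell with the required spread.

In $L^2[0,\infty)$, the function $I^\alpha\mu'$ is within $C\tau_0$ of the function equal to $I^\alpha\mu$ on $[0,T]$ and to the fixed function $I^\alpha\mu_0'$ beyond $T$. The corresponding laws of the observation are within $C\tau_0$ in total variation. The loss is $O(T^{2\alpha+1})$, so the Bayes risk changes by $o(1)$. ∎

PROOF OF LEMMA 1. Combine Lemma 7 with (6.7). ∎

PROOF OF LEMMA 2. The probability of having too few observations is exponentially small, so we may ignore that event.

We use the following result of Rio (2009). A sum of independent centered variables $U_i$, with total variance $V$, can be coupled with an $N(0,V)$ variable with mean square error at most $CV^{-1}\sum\boldsymbol EU_i^4$. A Poisson variable is a sum of Poisson variables with means at most one. It can therefore be coupled with a normal variable of the same mean and variance, with mean square error bounded by an absolute constant.

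Let $p_A$ be the average of $p_G$ over the bin $A$. We obtain independent standard normal variables $Z_A'$ such that

$$\boldsymbol E\big(\hat p_A-p_A-\sqrt{p_A/(n'w)}\,Z_A'\big)^2\le C(nw)^{-2}.$$

Replacing $\min(\hat p_A,p^+)$ by $p_A$ under the square root in (2.6) causes a mean square error of at most $C_\delta(nw)^{-2}$. After both replacements, $Y$ becomes exactly $\mathsf Sp_G+\sigma\dot W$ for a white noise $\dot W$.

Let $f=\kappa I^\alpha(G|_J)$. Its variation on $J$ is at most $CM$, and its oscillation on a bin is at most $CMw^{\min(\alpha-1,1)}$. Hence $\|f-\mathsf Sf\|^2\le CM^2w^{\min(\alpha,2)}$. If $v_0\in\mathcal V$ is nearest to $v_G$, then

$$Y-\mathsf Sv_0=f+\sigma\dot W+\Delta,\qquad \boldsymbol E\|\Delta\|^2\le C_\delta\{|J|(nw)^{-2}+M^2w^{\min(\alpha,2)}+n^{-1}\}.$$

For $\alpha=1$, the bound is $(C_\delta M^{4/3}|J|^{1/3}+o(1))\rho_n$. For $\alpha>1$ it is $o(\rho_n)$, because $\min(\alpha,2)>2\alpha/(\alpha+1)$.

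Condition on $Y$ and $\dot W$, which are independent of the observations set aside. Apply Lemma 5 with $\pi'$ equal to the conditional law of

$$\big[v_0+\hat f(f+\sigma\dot W+\sqrt\delta\,\sigma\dot W_2)\big]_0^{p^+}.$$

The Cameron–Martin formula and the data processing inequality give

$$\mathrm{KL}(\pi',\pi)\le\log|\mathcal V|+\|\Delta\|^2/(2\delta\sigma^2).$$

So the last term of (6.5) has expectation at most $C_\delta\boldsymbol E\|\Delta\|^2+o(\rho_n)$. The first term on the right has expectation at most $r(|J|,|\kappa|M,(1+\delta)\sigma^2)+o(\rho_n)$. Now (2.2) and Lemma 1 give (3.1). ∎

PROOF OF THEOREM 1. Spread the mass of $G_0$ uniformly over each of $2^j$ equal subintervals of $[a,b]$. The resulting priors converge weakly to $G_0$, and their densities converge almost everywhere to the density of its absolutely continuous part. By Fatou's lemma, it suffices to prove the bound $c_\alpha\mathcal D(G_1)$ for a prior $G_1$ in the interior of $\mathcal U$ that has a step density $g$.

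Write $p_1=p_{G_1}$ and $m_1=m_{G_1}$. Let $\mathcal I$ be a finite union of disjoint closed intervals, on each of which $g$ is a positive constant, $p_1>0$ and $m_1\neq0$. The part $\mathcal D_{\mathcal I}$ of the integral $\mathcal D(G_1)$ over $\mathcal I$ can be made to approach $\mathcal D(G_1)$.

Take a cell $\Pi$ of length $T$ from Lemma 7. Fill each component of $\mathcal I$, apart from a remainder of length $o(1)$, with consecutive tiles $[y_i,y_i+Th_i]$, where

$$n\kappa^2g^2(y_i)h_i^{2\alpha+1}=p_1(y_i). \tag{6.8}$$

Draw $\mu_i$ independently from $\Pi$. On the $i$th tile, replace $G_1$ by the image of $g(y_i)h_i\mu_i$ under $t\mapsto y_i+h_it$. This defines a random prior $G$. Each replacement preserves mass, so $G\to G_1$ uniformly over the draws. In particular, $G\in\mathcal U$ for large $n$, and $p_G\to p_1$ and $\Phi_G\to\Phi_{G_1}$ uniformly on $\Lambda$.

Fix a tile, drop the index of $h_i$, and reveal all other tiles. Index the remaining priors by $\mu$. Fix one value $\mu_0$, and put $f_\mu=I^\alpha(\mu-\mu_0)$. In the notation of Lemma 3(iii),

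$$(p_\mu-p_{\mu_0})(y_i+ht)=\kappa gh^\alpha f_\mu^h(t).$$

For $|t|\le h^{-1/2}$, the ratio $p_\mu/p_{\mu_0}$ is $1+O(h^\alpha)$. Elsewhere it is $1+O(h^{K/2})$, as one sees by integrating the second bound in (6.4) against $\mu_0(ds)$. Since $nh^K\to0$, Lemma 3(iii) and (6.8) give

$$n\int\frac{(p_\mu-p_{\mu_0})(p_{\mu'}-p_{\mu_0})}{p_{\mu_0}}\to\int f_\mu f_{\mu'}.$$

By Taylor expansion and the Lindeberg theorem, the finite vector of likelihood ratios converges in law to that of the experiment defining $B(\Pi)$. The convergence is uniform over the tile and the revealed values.

On the tile, $\Phi_\mu-\Phi_{\mu_0}=O(h^{\alpha+1})$. Hence (6.2) gives

$$(\beta_\mu-\beta_{\mu_0})(y_i+ht)=\frac{m_1(y_i)}{p_1(y_i)}\,\kappa gh^\alpha\{f_\mu(t)+o(1)\},\qquad 0\le t\le T.$$

For a finite prior, the quadratic Bayes risk is the expectation of a nonnegative continuous function of the likelihood ratios. So the tile contributes at least $(1+o(1))m_1^2(y_i)B(\Pi)/n$ to the average regret of any estimator. By (6.8) and convergence of Riemann sums,

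$$\sum_iTm_1^2(y_i)/n=(1+o(1))\,\mathcal D_{\mathcal I}\,\rho_n. \tag{6.9}$$

Therefore, uniformly over estimators,

$$\boldsymbol ER_n(\hat\beta,G)\ge(1-\varepsilon+o(1))\,c_\alpha\mathcal D_{\mathcal I}\,\rho_n. \tag{6.10}$$

Let $\varepsilon\to0$ and enlarge $\mathcal I$. ∎

PROOF OF THEOREM 3(i). Let $H=\|\sqrt{p_{\hat G}}-\sqrt{p_G}\|$. We use the rate theorem for maximum likelihood over a convex class of densities (van de Geer (2000), Theorem 7.6). Under the entropy bound of Lemma 4(iii), it states that $P(H>t)\le Ce^{-nt^2/C}$ whenever $t^2\ge C\rho_n$. Since $q$ is bounded,

$$\sup_{G\in\mathcal G}\boldsymbol E\|p_{\hat G}-p_G\|^2\le C\sup_{G\in\mathcal G}\boldsymbol EH^2\le C\rho_n. \tag{6.11}$$

This also holds for the unrestricted maximizer when $q$ has exponential tails.

On $\Lambda$, (2.3) and the Cauchy–Schwarz inequality give $(\Phi_{\hat G}-\Phi_G)^2\le CH^2(p_{\hat G}+p_G)$. Thus (6.3) bounds the loss on $\Lambda$ by $CH^2$. Outside $\Lambda$, (2.4) gives $|\beta_{\hat G}-\beta_G|\le CH$. This proves (i). Together with Theorem 1, it shows that $\mathcal D$ is bounded on $\mathcal G$. ∎

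PROOF OF THEOREM 2. We first show that, for each $G_0$ and $\varepsilon>0$, there are an open neighborhood $\mathcal U$ of $G_0$ and estimators with

$$\limsup_{n\to\infty}\rho_n^{-1}\sup_{G\in\mathcal U}R_n(\hat\beta,G)\le c_\alpha\mathcal D(G_0)+\varepsilon. \tag{6.12}$$

(i) *The left end of the support.* In the two-sided case put $\Lambda'=\Lambda$ and skip this step. In the one-sided case let $x_0=\min\operatorname{supp}G_0$. Take a small $\zeta>0$ such that $x_1=x_0+\zeta$ is not an atom of $G_0$, and put $\Lambda'=[x_1,b+1]$.

For $G$ near $G_0$, we have $p_G\le C\zeta$ to the left of $x_0-\zeta$. Apply Lemma 4(ii) there and on $[x_0-\zeta,x_1]$. The laws of $\min(X_1,x_1)$ then have Hellinger entropy at most $C(\sqrt\zeta/t)^{1/\alpha}+C\log(1/t)$.

A model whose Hellinger entropy at scale $t$ is at most $nt^2$, where $nt^2\ge1$, admits an estimator with squared Hellinger risk $O(t^2)$ (Birgé (1983)). Use this estimator as $\hat p$ to the left of $x_1$. By (6.3) and (2.3), this region contributes at most $(C\zeta^{\gamma/2}+o(1))\rho_n$ to the regret.

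(ii) *The main term.* For $G$ near $G_0$, $p_G$ is bounded below on $\Lambda'$. Partition $\Lambda'$ into intervals $J$ of length at most $1/j$ whose endpoints are not atoms of $G_0$. Fix a metric for weak convergence, and let $\mathcal U_j$ be an open ball about $G_0$, of radius at most $1/j$, on which

$$G(J)\le M_J:=G_0(J)+|J|/j\qquad\text{for all }J.$$

Let $p_J^-$ and $p_J^+$ be the infimum and supremum of $p_G(y)$ over $y\in J$ and $G\in\mathcal U_j$. Let $m_J^+$ be the corresponding supremum of $|m_G(y)|$. On $J$, take $\hat p$ to be the estimator (2.8) truncated to $[p_J^-,p_J^+]$.

By (6.2), (2.3) and Lemma 2, the upper limit of the normalized maximal regret on $\Lambda'$ is at most

$$(1+C\delta)c_\alpha\sum_J|J|\,\frac{(m_J^+)^2(p_J^+)^{2-\gamma/2}}{(p_J^-)^2}\left(\frac{|\kappa|M_J}{|J|}\right)^\gamma+C'j^{-1/3},$$

where $C'$ does not depend on $j$. The sum is the integral of a step function. By joint continuity and Lebesgue's differentiation theorem, this step function converges almost everywhere, as $j\to\infty$, to the integrand of $\mathcal D(G_0)$. It is bounded in $L^{1/\gamma}$, and $1/\gamma>1$, so the integrals converge. Choosing $\zeta$, then $\delta$, and then $j$ proves (6.12).

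Theorem 1, applied at each point of $\mathcal U$, now shows that $\mathcal D$ is upper semicontinuous.

(iii) *Adaptation.* Fix an integer $l$. For each $G_0$, choose a ball of radius at most $1/l$ on which (6.12) holds with $\varepsilon=1/l$. By compactness, finitely many of the concentric balls of half the radius cover $\mathcal G$.

From $\lceil n/\log n\rceil$ observations, compute a pilot estimate $F\in\mathcal G$ that minimizes the Kolmogorov distance between $P_F$ and their empirical distribution. Select a half-radius ball containing $F$, and apply its estimator to the remaining observations.

The map $G\mapsto P_G$ is continuous and injective on a compact set, so its inverse is uniformly continuous. By the Dvoretzky–Kiefer–Wolfowitz inequality, the selected full ball contains $G$ except with probability $o(\rho_n)$, uniformly in $G$. Since the loss is bounded, there is $n_l$ such that, for $n\ge n_l$ and all $G$,

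$$\rho_n^{-1}R_n\le c_\alpha\sup\{\mathcal D(G'):\operatorname{dist}(G',G)\le1/l\}+2/l.$$

Define $\beta_n^*$ by letting $l\to\infty$ so slowly that $n\ge n_l$. Upper semicontinuity of $\mathcal D$ gives (3.3). ∎

PROOF OF COROLLARY 1. Theorem 1 gives the lower bound. Theorem 2 and compactness of $\mathcal G$ give the upper bound. We have already shown that $\mathcal D^*<\infty$. For the uniform prior, $m_G$ is continuous and positive near $b$, so $\mathcal D^*>0$. ∎

PROOF OF THEOREM 3(ii). Draw $G$ as in the proof of Theorem 1. Let $\bar G=\boldsymbol E(G\mid X)$ be its posterior mean given the sample. Hats and bars on $p$, $\Phi$ and $\beta$ now refer to $\hat G$ and $\bar G$. Since $p_G$ and $\beta_Gp_G$ are linear in $G$,

$$\boldsymbol ER_n(\hat\beta,G)=\boldsymbol ER_n(\bar\beta,G)+\boldsymbol E\int(\hat\beta-\bar\beta)^2\bar p. \tag{6.13}$$

In view of (6.10), it suffices to bound the last term below by $(c+o(1))\mathcal D_{\mathcal I}\rho_n$, with $c>0$ depending only on $\alpha$. The constants $a_1,a_2,\ldots$ below depend only on $\alpha$. Terms $O_P(1)$ and $o_P(1)$ may also depend on $q$, $G_1$, $\mathcal I$ and the cell.

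By (6.11) and the optimality of the posterior mean, $\hat p-p_G$ and $\bar p-p_G$ have squared norms $O_P(\rho_n)$. It follows that $\hat p\to p_1$ in $L^1$ in probability. Since $\tilde q$ has no zeros, $\hat G\to G_1$ weakly in probability.

(i) *A random site.* Choose a tile $i$ with probability proportional to $m_1^2(y_i)$, and $j$ uniformly from $\{0,\ldots,T-1\}$, independently of $G$ and the sample. Put $h=h_i$, $g=g(y_i)$ and $y_0=y_i+jh$. Conditioning on $X$ will include conditioning on this site.

Let $\mu,\bar\mu,\hat\mu$ be the images of $G,\bar G,\hat G$ under $\theta\mapsto(\theta-y_0)/h$, divided by $gh$. For a signed measure $Q$, put

$$Q[\varphi]=(\kappa gh^{\alpha+1})^{-1}\int\varphi((x-y_0)/h)\,Q(dx).$$

Define

$$u(t)=\frac{(\hat p-p_G)(y_0+ht)}{\kappa gh^\alpha},\qquad d(t)=\frac{(\hat p-\bar p)(y_0+ht)}{\kappa gh^\alpha}.$$

The average of $\langle(x-y_0)/h\rangle^{-2}$ over sites is $O(n^{-\gamma/2})$, uniformly in $x$. Hence

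$$\int(u^2+d^2)\langle t\rangle^{-2}dt=O_P(1). \tag{6.14}$$

We claim that there are multiples of five, $0=j_0<j_1<\cdots<j_K\le24K/\eta$, such that the event

$$\mathcal B=\big\{\mu([j_l,j_l+1))\ge\eta/2\ \text{ for }0\le l\le K,\quad \mu((-2,3))\le10/\eta\big\}$$

has probability at least $a_1>0$.

Indeed, each measure in the cell has at least $\eta T$ intervals $[j,j+1)$ of mass at least $\eta/2$. At most $\eta T/2$ indices $j$ have mass above $10/\eta$ in $(j-2,j+3)$. Discard these and the four indices nearest the ends. For large $T$, some residue class modulo five retains at least $\eta T/11$ indices. They form at least $\eta T/12$ runs of $K+1$ consecutive retained indices, and the spans of all runs sum to at most $KT$. So at least $\eta T/24$ runs have span at most $24K/\eta$. The number of possible shapes of such a run depends only on $\alpha$, and the claim follows.

(ii) *Test functions.* Fix smooth functions $\phi_l$ and $\psi$ with values in $[0,1]$. Let $\phi_l$ equal one on $[j_l,j_l+1]$ and be supported in $I_l=[j_l-1,j_l+2]$. Let $\psi$ equal one on $I_0$ and be supported in $(-2,3)$.

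For any one of these functions $\phi$, let $\phi^h$ have Fourier transform $\tilde\phi(\omega)/\tilde q_h(-\omega)$. Then

$$P_G[\phi^h]=\int\phi\,d\mu, \tag{6.15}$$

and likewise for $\bar G$ and $\hat G$. By Lemma 3(i), $1/\tilde q_h(\omega)$ and its derivative converge, for $\omega\ne0$, to $(i\omega)^\alpha$ and its derivative, and both are at most $C\langle\omega\rangle^\alpha$. Therefore $\|\langle t\rangle(\phi^h-\phi^0)\|\to0$, where $\phi^0$ has transform $(-i\omega)^\alpha\tilde\phi(\omega)$. In particular, $\int\phi^0=0$.

For $\boldsymbol\theta\in I_0\times\cdots\times I_K$, let $\nu_{\boldsymbol\theta}$ be the signed measure on $\{\theta_0,\ldots,\theta_K\}$ that has mass one at $\theta_0$ and vanishing moments of order less than $K$. Its total variation is bounded, because the intervals $I_l$ are separated. Put $f_{\boldsymbol\theta}=I^\alpha\nu_{\boldsymbol\theta}$, which has transform $(i\omega)^{-\alpha}\tilde\nu_{\boldsymbol\theta}(\omega)$. This transform vanishes at zero, and Parseval's identity applies, so

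$$\int f_{\boldsymbol\theta}=0,\qquad \int f_{\boldsymbol\theta}\psi^0=\int\psi\,d\nu_{\boldsymbol\theta}=1. \tag{6.16}$$

Let $\xi(\varphi)=(P_n-P_G)[\varphi]$, and let $W_n$ be the primitive of $\xi$ that vanishes at zero. By (6.8) and the central limit theorem for the local empirical process, $W_n$ converges on bounded intervals to two-sided Brownian motion. This holds conditionally on $G$ and the site, uniformly in both. Moreover, $\boldsymbol E\sup_{|t|\le R}W_n^2(t)\le CR$ for all $R\ge1$. Summing over dyadic $R$ shows that the convergence holds in the norm $\sup_t|W_n(t)|/\langle t\rangle$, and that this norm has a bounded second moment.

(iii) *The posterior residual is sometimes large.* Put $\sigma_0=\|\psi^0\|$ and

$$Z_n=\sup_{\boldsymbol\theta}\big|\xi(f_{\boldsymbol\theta})-\sigma_0^{-2}\xi(\psi^h)\big|.$$

The integrals $\int\langle t\rangle|df_{\boldsymbol\theta}|$ are bounded. Integration by parts therefore shows that $\boldsymbol EZ_n^2$ is bounded, and that $(\xi(\psi^h),Z_n)$ converges in law to the corresponding pair $(N,Z)$ for white noise.

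By (6.16), $f_{\boldsymbol\theta}-\sigma_0^{-2}\psi^0$ is orthogonal to $\psi^0$. So $Z$ is independent of $N\sim N(0,\sigma_0^2)$. As the supremum of a bounded Gaussian process, $Z$ has Gaussian tails.

For $s>0$ let

$$\mathcal A=\{P_n[\psi^h]\le-s\}=\Big\{\int\psi\,d\mu+\xi(\psi^h)\le-s\Big\}.$$

This event is determined by the sample and the site. Because $\mu\ge0$, it forces $\xi(\psi^h)\le-s$ for every possible $G$. Also,

$$\liminf P(\mathcal A\cap\mathcal B)\ge a_1P(N\le-s-10/\eta). \tag{6.17}$$

Put $z=s/(4\sigma_0^2)$. Jensen's inequality gives

$$\limsup P\big(\mathcal A,\ \boldsymbol E(Z_n\mid X)>2z\big)\le z^{-1}\boldsymbol E(Z-z)_+\,P(N\le-s). \tag{6.18}$$

As $s\to\infty$, $\boldsymbol E(Z-z)_+$ is at most $Ce^{-cs^2}$, whereas $P(N\le-s)/P(N\le-s-10/\eta)$ is at most $Ce^{Cs}$. Fix $s=s(\alpha)$ so that the right side of (6.18) is at most one quarter of the right side of (6.17).

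Next, for every $\tau>0$,

$$P\Big(\mathcal B,\ \int\phi_l\,d\bar\mu\le\tau\Big)\le\frac2\eta\,\boldsymbol E\Big[\int\phi_l\,d\mu\cdot1\Big\{\int\phi_l\,d\bar\mu\le\tau\Big\}\Big]\le\frac{2\tau}\eta.$$

Fix $\tau=\tau(\alpha)$ so that the sum of these bounds over $l$ is also at most one quarter of the right side of (6.17).

On $\mathcal A$, for all $\boldsymbol\theta$,

$$(P_n-P_{\bar G})[f_{\boldsymbol\theta}]=\boldsymbol E(\xi(f_{\boldsymbol\theta})\mid X)\le-4z+\boldsymbol E(Z_n\mid X).$$

We conclude that, for large $n$, with probability at least $a_2>0$,

$$\int\phi_l\,d\bar\mu>\tau\ \text{ for all }l,\qquad (P_n-P_{\bar G})[f_{\boldsymbol\theta}]\le-2z\ \text{ for all }\boldsymbol\theta. \tag{6.19}$$

(iv) *The likelihood residual is small.* Suppose that $\int\phi_l\,d\hat\mu>0$ for all $l$. We can then choose $\theta_l\in I_l$ so that (3.6) holds at every $y_0+h\theta_l$. The signed measure $Q=P_n/\hat p-dx$ annihilates the corresponding translates of $q$. Hence $Q[f_{\boldsymbol\theta}^h]=0$.

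Equation (3.6) also gives $\int q(x-y_0-h\theta_0)|Q|(dx)\le2$. By (6.4), the range $|t|>h^{-1/2}$ thus contributes $O(h^{K/2-2\alpha})=o(1)$ to $Q[f_{\boldsymbol\theta}^h]$.

On the remaining range, $Q=(P_n-P_{\hat G})/\hat p$. There, $p_1(y_0)/\hat p(y_0+ht)$ tends to one uniformly, and its total variation tends to zero, both in probability. For the second assertion, note that the variation of $\hat p$ on an interval of length $2\sqrt h$ is at most the variation of $q$ times $\sup_x\hat G([x,x+2\sqrt h])$, and that $G_1$ has no atoms.

Together with Lemma 3(iii), this shows that the function

$$\varphi(t)=f_{\boldsymbol\theta}^h(t)\,\frac{p_1(y_0)}{\hat p(y_0+ht)}\,1\{|t|\le h^{-1/2}\}-f_{\boldsymbol\theta}(t)$$

satisfies $\int\langle t\rangle|d\varphi|+\|\langle t\rangle\varphi\|=o_P(1)$, uniformly in $\boldsymbol\theta$. By step (ii) and (6.14), $(P_n-P_{\hat G})[\varphi]=\xi(\varphi)-\int\varphi u=o_P(1)$. Consequently,

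$$(P_n-P_{\hat G})[f_{\boldsymbol\theta}]=o_P(1). \tag{6.20}$$

(v) *The two rules differ.* On the event (6.19) there are two possibilities. If $\int\phi_l\,d\hat\mu=0$ for some $l$, then (6.15) and (6.14) give $|\int\phi_l^0(t)d(t)\,dt|\ge\tau-o_P(1)$. Otherwise, (6.20) gives $|\int f_{\boldsymbol\theta}(t)d(t)\,dt|\ge2z-o_P(1)$ for some $\boldsymbol\theta$.

In either case,

$$\Big|\int\varphi(t)d(t)\,dt\Big|\ge\min(\tau,2z)-o_P(1) \tag{6.21}$$

for some $\varphi$ among the $\phi_l^0$ and the $f_{\boldsymbol\theta}$. Each member of this family has integral zero and satisfies $\|\langle t\rangle\varphi\|\le a_3$. Also, $\int_{|t|>R}\langle t\rangle^2\varphi^2\to0$ as $R\to\infty$, uniformly over the family.

Put

$$e(t)=\frac{p_1(y_0)}{m_1(y_0)}\cdot\frac{(\hat\beta-\bar\beta)(y_0+ht)}{\kappa gh^\alpha}.$$

By Lemma 3(i), $\hat\Phi-\bar\Phi$ is $O_P(h^\alpha)$ in the Hölder norm of order $1/2$. Hence (6.2) and (6.14) give, for each fixed $R$,

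$$d=e+V_n+o_P(1)\quad\text{in }L^2[-R,R],$$

where $V_n=O_P(1)$ depends on neither $t$ nor $R$. Since $\int\varphi=0$, both $V_n\int_{-R}^R\varphi$ and the part of the integral in (6.21) over $|t|>R$ are arbitrarily small in probability when $R$ is large.

So for some fixed $R$ and all large $n$, with probability at least $a_2/2$, some $\varphi$ in the family has $|\int_{-R}^R\varphi e|\ge\min(\tau,2z)/2$. The Cauchy–Schwarz inequality yields

$$\liminf_{n\to\infty}\boldsymbol E\int_{-R}^Re^2(t)\langle t\rangle^{-2}dt\ge a_4>0. \tag{6.22}$$

The radius $R$ may depend on the cell, but $a_4$ does not.

Finally, (6.8) gives, at each site,

$$\int_{|y-y_0|\le Rh}(\hat\beta-\bar\beta)^2\,\bar p\,\Big\langle\frac{y-y_0}h\Big\rangle^{-2}dy=(1+o(1))\,\frac{m_1^2(y_i)}n\int_{-R}^Re^2(t)\langle t\rangle^{-2}dt.$$

For every $y$, the weights on the left sum over all sites to at most $\sup_t\sum_{j\in\mathbb Z}\langle t-j\rangle^{-2}+o(1)\le4$. Summing over sites and using (6.9) and (6.22), we find that the last term of (6.13) is at least $(a_4/4+o(1))\mathcal D_{\mathcal I}\rho_n$.

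Let $\varepsilon\to0$, enlarge $\mathcal I$, and let $G_1$ approach $G_0$ as in the proof of Theorem 1. This proves (3.5) with $c_\alpha'=c_\alpha+a_4/4$. Taking $\mathcal U=\mathcal G$ and the supremum over $G_0$, and comparing with Corollary 1, shows that $\beta_{\hat G}$ is not asymptotically minimax. ∎

## References

Benhaddou, R. and Pensky, M. (2013). Adaptive nonparametric empirical Bayes estimation via wavelet series: The minimax study, *J. Statist. Plann. Inference*, **143**, 1672–1688.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation, *Z. Wahrsch. Verw. Gebiete*, **65**, 181–237.

Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Mat. Sb.*, **73**, 331–355.

Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift, *Ann. Statist.*, **32**, 2074–2097.

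Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*, Springer, Berlin.

Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation, arXiv:2605.02070.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage, *Ann. Statist.*, **26**, 879–921.

Edmunds, D. E. and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*, Cambridge University Press, Cambridge.

Gao, F. and Wellner, J. A. (2009). On the rate of convergence of the maximum likelihood estimator of a $k$-monotone density, *Sci. China Ser. A*, **52**, 1525–1538.

Jana, S., Polyanskiy, Y. and Wu, Y. (2022). Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods, arXiv:2209.01328.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means, *Ann. Statist.*, **37**, 1647–1684.

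Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters, *Ann. Math. Statist.*, **27**, 887–906.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory, *Ann. Statist.*, **11**, 86–94.

Nemirovski, A. (2000). Topics in non-parametric statistics, *Lecture Notes in Math.*, Vol. 1738, 85–277, Springer, Berlin.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise, *Ann. Statist.*, **24**, 2399–2430.

Pensky, M. (1997). Empirical Bayes estimation of a location parameter, *Statist. Decisions*, **15**, 1–16.

Pensky, M. (2002). Locally adaptive wavelet empirical Bayes estimation of a location parameter, *Ann. Inst. Statist. Math.*, **54**, 83–99.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise, *Problems Inform. Transmission*, **16**, 120–133.

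Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems, arXiv:2109.03943.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem, *Ann. Inst. H. Poincaré Probab. Statist.*, **45**, 802–817.

Robbins, H. (1956). An empirical Bayes approach to statistics, *Proc. Third Berkeley Symp. Math. Statist. Probab.*, Vol. 1, 157–163.

Singh, R. S. and Prasad, B. (1989). Uniformly strongly consistent prior distribution and empirical Bayes estimators with asymptotic optimality and rates in a non-exponential family, *Sankhyā Ser. A*, **51**, 334–342.

Torres, S. (2026). Tweedie calculus, arXiv:2604.14486.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*, Cambridge University Press, Cambridge.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.

Vashistha, R., Sarkar, A. and Farahi, A. (2026). Nonparametric deconvolution and denoising using simulation based inference, arXiv:2606.21907.

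Xiong, Y., Ju, N. P. and Rao, V. (2026). Statistical properties of nonparametric MLE under Laplace noise, arXiv:2608.25997.

Zhang, C.-H. (2002). Risk bounds in isotonic regression, *Ann. Statist.*, **30**, 528–555.
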